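# The Price of a Support Vector Budget in Online Kernel Learning with Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded Online Gradient Descent (BOGD) keeps $B$ support vectors and has regret $O(T/\sqrt B)$ for every convex Lipschitz loss. We determine how the optimal regret depends on the loss and on the spectrum of the data. If the loss has second modulus of smoothness $\omega$ and the kernel eigenvalues decay with exponent $\alpha\ge1$, the regret caused by the budget has order $T\inf_\sigma\{\omega(\sigma)+B^{-\alpha}/\sigma\}$. The upper and lower bounds have no logarithmic factors. They differ only in constants and in an arbitrarily small change of the interval on which $\omega$ is measured. In particular, the rate of BOGD is optimal in the worst case for losses with a kink, and it can be improved for every differentiable loss. We give two algorithms: (i) one based on uniform sampling, which attains the worst-case rate at amortized cost linear in $B$, and (ii) one based on nonuniform sampling, which adapts to an unknown spectrum. For smooth losses, we also obtain regret $\widetilde O(\sqrt T+T/B^{4/7})$ against an adaptive adversary that observes all past predictions.

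## 1. Introduction

An online kernel classifier may acquire a new support vector in every round, so its memory and prediction time grow with the data. Budget algorithms cap the number of support vectors at $B$. We ask how much regret this cap must cost over $T$ rounds.

The Forgetron (Dekel et al., 2005) and the Randomized Budget Perceptron (Cavallanti et al., 2007) discard support vectors, while the Projectron (Orabona et al., 2008) projects new examples onto stored ones. These methods come with mistake bounds. Zhao et al. (2012) introduced BOGD and obtained the regret bound $O(\|f\|T/\sqrt B)$ against any competitor $f$ (their Eq. (14)).

Without assumptions on the spectrum, later work has kept the factor $B^{-1/2}$. Li & Liao (2022) give worst-case upper and lower bounds of this order for convex losses. Data-dependent refinements replace $T$ by the kernel alignment or the competitor's loss (Li & Liao, 2023a; 2024; Liao et al., 2024). They retain $B^{-1/2}$ even for smooth losses. In a related batch model, Cesa-Bianchi et al. (2015) suggested that smoothness might permit better algorithms.

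Another line of work exploits eigenvalue decay (Calandriello et al., 2017). For the square loss and decay exponent $\alpha$, Jézéquel et al. (2019) obtain the budget term $\widetilde O(TB^{(1-\alpha)/2})$, and Li & Liao (2023b) match the regret of gradient descent with $O(T^{2/\alpha})$ stored examples. For the hinge loss, the bound of Li & Liao (2023a) reverts to the factor $B^{-1/2}$ unless the decay is exponential.

We show that one formula governs the whole loss class of Zhao et al. and every polynomial decay. The exponent of the budget ranges over $[\alpha/2,2\alpha/3]$ according to the smoothness of the loss. Our algorithms maintain an unbiased estimate of a gradient descent iterate. The estimate may be far from the iterate in norm, but it is accurate on the examples that arrive, and its error acts as centered noise on the competitor's predictions. Randomization and large norms are both necessary for beating $B^{-1/2}$ in the worst case. Thus the $B^{-1/2}$ lower bound reported for smooth losses by Li & Liao (2024) does not extend to the learners considered here.

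Several ingredients come from earlier work. Zhang et al. (2013) admit support vectors at random with unbiased weights. Sampling by squared residuals appears in Deshpande & Vempala (2006) and, online, in Bhaskara et al. (2019). Our linear-time update uses the energy identity of the Kaczmarz method (Kwapień & Mycielski, 2001). Hassidim et al. (2020) use differential privacy to hide an algorithm's coins from an adversary, and our accounting for individual coins resembles that of Feldman & Zrnic (2021).

Section 2 states the main theorem and analyzes the algorithms. Section 3 proves the lower bounds, and Section 4 concludes.

## 2. Algorithms and Analysis

Let $\kappa$ be a kernel with $\kappa(\mathbf x,\mathbf x)\le1$ and RKHS $\mathcal H$. The examples are $(\mathbf x_t,y_t)$, $t\in[T]$, with $y_t\in\{-1,+1\}$. Except in Theorem 5, they are fixed in advance. Let $\ell$ be convex and $L$-Lipschitz, and write $\phi_t=\kappa(\mathbf x_t,\cdot)$ and $\ell_t(z)=\ell(y_tz)$. We assume $2\le B\le T$.

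Before seeing $\mathbf x_t$, a learner with budget $B$ chooses a linear combination $f_t$ of at most $B$ earlier features. It predicts $\hat z_t=f_t(\mathbf x_t)$. For a competitor with $\|f\|\le U$, put $z_t=f(\mathbf x_t)$ and
$$\mathrm{Reg}(f)=\sum_{t=1}^T\big[\ell_t(\hat z_t)-\ell_t(z_t)\big].$$
We denote by $g_t$ and $h_t$ the right derivatives of $\ell_t$ at $\hat z_t$ and $z_t$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the $T\times T$ kernel matrix $K$. The sequence has *decay* $\alpha\ge1$ if
$$\sum_{j>k}\lambda_j\le T(k+1)^{1-\alpha}\quad\text{for all }k\ge0.$$
Every sequence has decay 1. For $\alpha>1$, the condition is $\lambda_j=O(Tj^{-\alpha})$ up to constants. Let $\mathcal R_\alpha(T,B)$ be the minimax expected regret of randomized learners with budget $B$, over all kernels, sequences with decay $\alpha$, and competitors with $\|f\|\le U$.

We measure the smoothness of the loss by
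$$D_\sigma(z)=\ell(z+\sigma)+\ell(z-\sigma)-2\ell(z),\qquad \omega_V(\sigma)=\sup_{|z|\le V}D_\sigma(z).$$
Both are continuous and nondecreasing in $\sigma$, and at most $2L\sigma$. Define
$$\Delta_V(\mu)=\inf_{0<\sigma\le U}\{\omega_V(\sigma)+\mu/\sigma\}.$$

**Theorem 1.** *Let $0<V<U<W\le\infty$ and $\alpha\ge1$. Assume that $0$ does not minimize $\ell$ and that $\ell$ is not affine on $[-V,V]$. There are constants $c,C>0$, depending only on $\ell,V,U,W,\alpha$, such that*
$$c\,T\Delta_V(B^{-\alpha})\le\mathcal R_\alpha(T,B)\le C\big(\sqrt T+T\Delta_W(B^{-\alpha})\big).$$
*If $\alpha=1$, or if $\ell$ is the hinge loss, then also $\mathcal R_\alpha(T,B)\ge c\sqrt T$.*

For $U>1$, the two budget terms have the same order in each of the following examples.

| Loss | Modulus | Optimal budget term |
|---|---|---|
| Hinge | $\sigma$ | $TB^{-\alpha/2}$ |
| $\ell'(z)=-\min\{1,(1-z)_+^\nu\}$, $0<\nu\le1$ | $\sigma^{1+\nu}$ | $TB^{-\alpha(1+\nu)/(2+\nu)}$ |
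| Logistic | $\sigma^2$ | $TB^{-2\alpha/3}$ |

**Remark.** Take $\alpha=1$. A kink in $(-U,U)$ gives $\omega_V(\sigma)=\Theta(\sigma)$ for a suitable $V$, so the rate of BOGD is optimal. If $\ell$ is differentiable, its derivative is uniformly continuous on bounded intervals. Then $\omega_W(\sigma)=o(\sigma)$ for finite $W$, and the budget term is $T\cdot o(B^{-1/2})$.

We begin with the effect of perturbing a prediction. Put
$$\bar\omega(\sigma)=\omega_W(\sigma)+L\sigma^2/(W-U).$$

**Lemma 1.** *For all $e\in\mathbb R$ and $\sigma>0$,*
$$\ell_t(z_t+e)-\ell_t(z_t)-h_te\le2\bar\omega(\sigma)(1+e^2/\sigma^2).$$
*If $\ell$ is not affine on $[-V,V]$, then $\omega_V(\sigma)=\Omega(\sigma^2)$ and $\bar\omega(\sigma)=O(\omega_W(\sigma))$ on $(0,U]$.*

*Proof.* By convexity, the left side is at most $D_{|e|}(y_tz_t)$. We use the identity
$$D_{k\sigma}(z)=\sum_{|j|<k}(k-|j|)D_\sigma(z+j\sigma).$$
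If $|e|\le W-U$, take $k=\lceil|e|/\sigma\rceil$. This gives the bound $k^2\omega_W(\sigma)$, and $k^2\le2(1+e^2/\sigma^2)$. Otherwise, $D_{|e|}\le2L|e|\le2Le^2/(W-U)$. The same identity gives $0<D_V(0)\le\lceil V/\sigma\rceil^2\omega_V(\sigma)$, which proves the second claim. □

Our algorithms predict zero in the unlikely event that their sample overflows. We call such rounds *idle*. In the analysis of Algorithms 1 and 2, $\hat z_t$ and $g_t$ refer to the run that ignores overflow. The next bound does not require the learner to be close to gradient descent in norm.

**Theorem 2.** *Let $\mathcal I$ be an interval of rounds whose idle rounds form a final segment $\mathcal J$. Let $\psi_t$ and $u$ be vectors in a Hilbert space with $\|\psi_t\|\le1$ and $\langle u,\psi_t\rangle=z_t$. For $\eta>0$, define*
$$w_t=-\eta\sum_{s\in\mathcal I,\ s<t}g_s\psi_s,\qquad e_t=\hat z_t-\langle w_t,\psi_t\rangle.$$
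*For every $\sigma>0$, the regret on $\mathcal I$ is at most*
$$\frac{\|u\|^2}{2\eta}+\frac{\eta L^2|\mathcal I|}2+\sum_{t\in\mathcal I}\Big[h_te_t+2\bar\omega(\sigma)\Big(1+\frac{e_t^2}{\sigma^2}\Big)\Big]+L\sum_{t\in\mathcal J}(U+|e_t|).$$

*Proof.* Convexity gives
$$\ell_t(\hat z_t)-\ell_t(z_t+e_t)\le g_t\langle w_t-u,\psi_t\rangle.\tag{1}$$
As in Zinkevich (2003), the right side is at most $(\|w_t-u\|^2-\|w_{t+1}-u\|^2)/(2\eta)+\eta L^2/2$. Sum over $\mathcal I\setminus\mathcal J$ and apply Lemma 1. An idle round has regret at most $LU\le h_te_t+L(U+|e_t|)$. □

It remains to design sparse classifiers for which $e_t$ is centered and has small variance. We will use one Chernoff bound: a sum of independent Bernoulli variables with mean at most $B/4$ exceeds $B/2$ with probability at most $e^{-B/12}$.

**Uniform Sampling.** Algorithm 1 keeps each example with a fixed probability. It compensates for the discarded examples by one backward sweep per batch.

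> **Algorithm 1.** Input: $\sigma\in(0,U]$.
>
> Set $q=B/(4T)$ and $\eta=\min\{\sigma q/L,\ U/(L\sqrt T)\}$. Start from $f_1=0$, and divide the rounds into batches of length $\lfloor B/2\rfloor$.
>
> 1. In round $t$, predict with the current classifier, store $\mathbf x_t$ with weight $-\eta g_t$, and draw $Z_t\sim\mathrm{Bernoulli}(q)$.
> 2. At the end of a batch, set $c_s=-\eta g_s(Z_s/q-1)$ for $s$ in the batch, and $c_s=0$ for older stored examples. Going through the stored examples from newest to oldest, compute
> $$\beta_s=c_s-Z_s\sum_{j>s}\beta_j\kappa(\mathbf x_j,\mathbf x_s).$$
> Add $\beta_s$ to the weight of $\mathbf x_s$. Discard the examples with $Z_s=0$, whose weights are now zero.
> 3. Once $\sum_sZ_s>B/2$, remain idle.

**Theorem 3.** *Algorithm 1 has budget $B$, stores $O(B)$ additional numbers, and uses $O(B)$ amortized kernel evaluations and arithmetic operations per round. For every $\|f\|\le U$,*
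$$\mathrm E\,\mathrm{Reg}(f)\le LU\sqrt T+T\Big(4\bar\omega(\sigma)+\frac{2LU^2}{B\sigma}+2LUe^{-B/24}\Big).$$

*Proof.* The algorithm stores one batch and at most $B/2$ older examples. A sweep costs $O(B^2)$ and occurs once per batch. This proves the resource bounds.

Define $M_s=I-Z_s\phi_s\otimes\phi_s$ and $r_s=M_1\cdots M_{s-1}\phi_s$. The sweep satisfies
$$\sum_{j\ge s}\beta_j\phi_j=c_s\phi_s+M_s\sum_{j>s}\beta_j\phi_j.$$
Discarded examples have $M_s=I$, so the sweep adds exactly $\sum_sc_sr_s$ to the classifier. Take $\psi_t=\phi_t$ and $u=f$ in Theorem 2. If $t'$ is the last round of the batch preceding that of $t$, then
$$e_t=-\eta\sum_{s\le t'}g_s(Z_s/q-1)\langle r_s,\phi_t\rangle.$$

For $v\in\mathcal H$, put $v_s=M_{s-1}\cdots M_1v$. Then $\langle r_s,v\rangle=\langle\phi_s,v_s\rangle$ and
$$\|v_s\|^2-\|v_{s+1}\|^2=Z_s(2-\|\phi_s\|^2)\langle\phi_s,v_s\rangle^2.$$
Summing over $s$ gives
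$$\sum_sZ_s\langle r_s,v\rangle^2\le\|v\|^2.\tag{2}$$

Both $g_s$ and $r_s$ are determined by $Z_1,\dots,Z_{s-1}$. Hence $e_t$ is a sum of martingale differences, $\mathrm Ee_t=0$, and by (2),
$$\mathrm Ee_t^2\le\frac{\eta^2L^2}{q}\,\mathrm E\sum_{s\le t'}\langle r_s,\phi_t\rangle^2=\frac{\eta^2L^2}{q^2}\,\mathrm E\sum_{s\le t'}Z_s\langle r_s,\phi_t\rangle^2\le\sigma^2.$$
A round is idle with probability at most $e^{-B/12}$. By Cauchy–Schwarz, the last term in Theorem 2 has expectation at most $2LUTe^{-B/24}$. Substituting $\eta$ completes the proof. □

Thus the upper bound of Theorem 1 for $\alpha=1$ is attained with the same order of memory and total time as BOGD.

**Nonuniform Sampling.** To exploit the spectrum we keep two samples. The first, $S$, defines a subspace in which gradients are stored exactly. The second, $S'$, estimates the components outside that subspace.

Let $P_t$ be the orthogonal projection onto the span of the features in $S$ before round $t$. From now on,
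$$Q_t=I-P_t,\qquad r_t=Q_t\phi_t,\qquad \hat r_t=r_t/\|r_t\|.$$
Terms with $r_t=0$ are read as zero. Given a probability $p_t$, we draw two Bernoulli$(p_t)$ coins $Z_t,Z_t'$ by thresholding fresh independent uniform variables. The example joins $S$ if $Z_t=1$ and joins $S'$ if $Z'_t=1$. The classifier is
$$f_t=-\eta\sum_{s<t}g_sP_s\phi_s-\eta\,Q_t\sum_{s<t}\frac{Z'_s}{p_s}g_sr_s,\tag{3}$$
where sums start at the latest restart. It is supported on $S\cup S'$. With a Cholesky factor for $S$, it needs $O(B^2)$ stored numbers, and a round takes $O(B)$ kernel evaluations and $O(B^2)$ operations.

We analyze (3) in $\mathcal H\oplus\mathcal H$, with $\psi_t=(P_t\phi_t,r_t)$ and $u=(f,f)$. Then $\|\psi_t\|\le1$, $\langle u,\psi_t\rangle=z_t$ and $\|u\|^2\le2U^2$. Since the ranges of the $P_s$ increase,
$$f_t(\mathbf x_t)-\langle w_t,\psi_t\rangle=\langle\xi_t,r_t\rangle,\qquad \xi_t=-\eta\sum_{s<t}g_s\Big(\frac{Z'_s}{p_s}-1\Big)r_s.\tag{4}$$

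The size of $S$ is controlled by $\Gamma(\gamma)=\log_2\det(I+K/\gamma)$.

**Lemma 2.** *Let $\gamma\ge1$. Start in any round with $S$ empty, and use $p_t=\|r_t\|^2/\gamma$ until round $T$. Then $\mathrm E\sum_tp_t=\mathrm E\sum_tZ_t\le\Gamma(\gamma)$.*

*Proof.* Work in the span of the features and define
$$F_t=\det\Big(I+\gamma^{-1}\sum_{j\ge t}Q_t\phi_j\otimes Q_t\phi_j\Big).$$
Initially $F_t\le2^{\Gamma(\gamma)}$, and $F_{T+1}=1$. If $r_t=0$, then $Z_t=0$ and $F_{t+1}=F_t$.

Otherwise, let $M=I+\gamma^{-1}\sum_{j>t}Q_t\phi_j\otimes Q_t\phi_j$ and $a=\langle\hat r_t,M^{-1}\hat r_t\rangle\le1$. Then $F_t=(1+p_ta)\det M$. If $Z_t=0$, then $F_{t+1}=\det M$. If $Z_t=1$, then $F_{t+1}$ is the determinant of the compression of $M$ to $\hat r_t^\perp$, which equals $a\det M$ by Cramer's rule. Conditionally on the past,
$$\mathrm E[2^{Z_t}F_{t+1}]=(1-p_t+2p_ta)\det M\le F_t.$$
Therefore $\mathrm E\,2^{\sum_tZ_t}\le2^{\Gamma(\gamma)}$, and Jensen's inequality gives the claim. □

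Algorithm 2 finds a suitable $\gamma$ by doubling.

> **Algorithm 2.** Set $R_0=LU\sqrt T+T\bar\omega(U/\sqrt T)$. In phase $k=0,1,\dots$:
>
> 1. Empty $S$ and $S'$, and set
> $$R_k=2^kR_0,\quad \eta_k=\frac{U^2}{R_k},\quad \sigma_k=\max\{\sigma\le U:T\bar\omega(\sigma)\le R_k\},\quad \gamma_k=\frac{\sigma_k}{L\eta_k}.$$
> 2. Predict by (3), with $\eta=\eta_k$ and $p_t=\|r_t\|^2/\gamma_k$.
> 3. Once $|S'|>B/2$, remain idle for the rest of the phase and update only $S$.
> 4. End the phase as soon as the sum of $p_t+Z_t$ over its rounds exceeds $B/4$.

Here $R_0=O(\sqrt T)$. Since $\sigma_k\ge U/\sqrt T$, the $\gamma_k$ increase and satisfy $\gamma_k\ge2^k$, so $p_t\le1$. Steps 3 and 4 enforce the budget.

**Theorem 4.** *For every $\|f\|\le U$, every $\sigma\in(0,U]$, and every $\gamma>0$ with $\Gamma(\gamma)\le B/32$, Algorithm 2 satisfies*
$$\mathrm E\,\mathrm{Reg}(f)\le18R_0+36\Big(T\bar\omega(\sigma)+\frac{LU^2\gamma}{\sigma}\Big)+2LUTe^{-B/24}.$$

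*Proof.* Let $\mathcal I_k$ be the set of rounds in phase $k$. Let $\mathcal G$ be generated by the uniform variables behind all the coins $Z_t$. The phases, residuals and probabilities are $\mathcal G$-measurable. Given $\mathcal G$, the error $e_t$ in (4) is a sum of martingale differences in the coins $Z'_s$. Hence $\mathrm E[e_t\mid\mathcal G]=0$, and for $t\in\mathcal I_k$,
$$\mathrm E[e_t^2\mid\mathcal G]\le\eta_k^2L^2\sum_{s\in\mathcal I_k,\,s<t}\frac{\langle r_s,r_t\rangle^2}{p_s}=\sigma_k^2\sum_{s\in\mathcal I_k,\,s<t}p_t\langle\hat r_s,\hat r_t\rangle^2.$$
The event $\{s,t\in\mathcal I_k\}$ and both residuals are determined before $Z_t$ is drawn. We may therefore replace $p_t$ by $Z_t$ in expectation. Within a phase, the vectors $\hat r_t$ with $Z_t=1$ are orthonormal. Bessel's inequality gives
$$\mathrm E\sum_{t\in\mathcal I_k}e_t^2\le\sigma_k^2\,\mathrm E\sum_{s\in\mathcal I_k}\ \sum_{t\in\mathcal I_k,\,t>s}Z_t\langle\hat r_s,\hat r_t\rangle^2\le\sigma_k^2\,\mathrm E|\mathcal I_k|.\tag{5}$$

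Apply Theorem 2 to each nonempty phase. Given $\mathcal G$, a round is idle with probability at most $e^{-B/12}$. By (5) and Cauchy–Schwarz, the idle terms total at most $2LUTe^{-B/24}$ in expectation. The other terms of phase $k$ contribute at most
$$\Big(\frac{U^2}{\eta_k}+\frac{\eta_kL^2T}2+4T\bar\omega(\sigma_k)\Big)\Pr(\mathcal I_k\ne\emptyset)\le6R_k\Pr(\mathcal I_k\ne\emptyset).$$

Let $k_*$ be the least $k$ with $\gamma_k\ge\gamma$. By Lemma 2 and Markov's inequality, a phase $k\ge k_*$ that has started triggers Step 4 with conditional probability at most $8\Gamma(\gamma)/B\le1/4$. Thus
$$\sum_kR_k\Pr(\mathcal I_k\ne\emptyset)\le R_{k_*}\Big(1+\sum_{j\ge0}2^j4^{-j}\Big)=3R_{k_*}.$$
Finally, let $R=T\bar\omega(\sigma)+LU^2\gamma/\sigma$. If $R_k\ge R$, then $\sigma_k\ge\sigma$ and $\gamma_k\ge\gamma$. Hence $R_{k_*}\le\max\{R_0,2R\}$. □

*Proof of the upper bound in Theorem 1.* For $s>0$, take $k=\lfloor(T/s)^{1/\alpha}\rfloor$. Decay $\alpha$ gives
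$$\sum_j\frac{\lambda_j}{\lambda_j+s}\le k+\frac{T(k+1)^{1-\alpha}}s\le2(T/s)^{1/\alpha}.$$
Integrating against $ds/s$ over $[\gamma,\infty)$ gives $\Gamma(\gamma)\le3\alpha(T/\gamma)^{1/\alpha}$. So Theorem 4 applies with $\gamma=T(96\alpha/B)^\alpha$. We conclude by Lemma 1 and $e^{-B/24}=O(B^{-\alpha})=O(\Delta_W(B^{-\alpha}))$. □

**Adaptive Adversaries.** Now let $(\mathbf x_t,y_t)$ depend on $\hat z_1,\dots,\hat z_{t-1}$, with the competitor $f$ still fixed. The predictions leak information about the sample, so $e_t$ need not be centered. We limit this leakage by allowing the learner to add noise to its output.

> **Algorithm 3.** Input: an integer $n$ with $B\le n\le\min\{T,B^2\}$. Set
> $$q=\frac B{4n},\qquad\eta=\frac U{L\sqrt n},\qquad\gamma=\frac{2+14\ln n}q,\qquad\sigma=\frac{\eta L\gamma}q.$$
>
> 1. Restart every $n$ rounds, and use (3) with $p_t=q$.
> 2. Predict $\hat z_t=f_t(\mathbf x_t)+\sigma\zeta_t$, with independent standard Gaussians $\zeta_t$. Compute $g_t$ at $\hat z_t$.
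> 3. Once $|S|$ or $|S'|$ exceeds $B/2$, remain idle until the next restart.

**Theorem 5.** *Against every adaptive adversary and every fixed $\|f\|\le U$, Algorithm 3 satisfies*
$$\mathrm E\,\mathrm{Reg}(f)=O\big(T/\sqrt n+T\bar\omega(\sigma)\big),\qquad\text{where }\sigma=O(n^{3/2}B^{-2}\ln B).$$
*If $\ell'$ is $\nu$-Hölder with $0<\nu\le1$, a suitable $n$ gives regret $\widetilde O(\sqrt T+TB^{-(2+2\nu)/(4+3\nu)})$, where $\widetilde O$ hides powers of $\ln B$. The exponent exceeds $1/2$ for every such $\nu$ and equals $4/7$ for $\nu=1$.*

*Proof.* Condition on the adversary's own randomness and on the history before a restart. Number the following rounds $1,\dots,n$. A shorter final block obeys the same bounds. We proceed in three steps.

**Step 1: the residuals are spread out.** We use a consequence of Lieb's theorem (Tropp, 2011). If $Y_t$ are adapted symmetric $n\times n$ matrices with $\mathrm E[e^{Y_t}\mid\text{past}]\preceq I$, then $\Pr(\lambda_{\max}(\sum_tY_t)\ge a)\le ne^{-a}$.

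In the run that ignores overflow, express the features in their Gram–Schmidt coordinates and take $Y_t=(q/2-Z_t)\hat r_t\otimes\hat r_t$. The hypothesis holds because $e^{q/2}(1-q+q/e)\le1$. Moreover, $\sum_tZ_t\hat r_t\otimes\hat r_t\preceq I$. Taking $a=7\ln n$, we obtain, with probability at least $1-n^{-6}$,
$$\sum_tr_t\otimes r_t\preceq\gamma I.\tag{6}$$

Consider the modified run that ignores overflow and replaces all features by zero from the first round that would violate (6). It agrees with the real run except with probability $n^{-6}+2e^{-B/12}=O(n^{-6})$. In both runs, the absolute regret of a round is at most $L(U+\eta Ln/q+\sigma|\zeta_t|)$, whose $L^2$ norm is $O(n^2)$. By Cauchy–Schwarz, their expected regrets differ by $O(1)$. We analyze the modified run, in which (6) always holds.

**Step 2: the adversary learns little about the error.** Let $\mathcal F_t$ be generated by $(\hat z_s,Z_s)_{s<t}$. It determines $\phi_t,y_t,r_t$ and $w_t$. With $\xi_t$ as in (4), put $m_t=\mathrm E[\xi_t\mid\mathcal F_t]$. Since $Z'_t$ is independent of $\mathcal F_{t+1}$, we have $m_{t+1}=\mathrm E[\xi_t\mid\mathcal F_{t+1}]$. So $m_t$ is a martingale with $m_1=0$. Write $d_t=m_{t+1}-m_t$ and $\pi_s=\mathrm E[Z'_s\mid\mathcal F_{n+1}]/q$. By (6),
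$$\|m_{n+1}\|^2=\Big\|\eta\sum_sg_s(\pi_s-1)r_s\Big\|^2\le\eta^2L^2\gamma\sum_s(\pi_s-1)^2.\tag{7}$$

Fix $s$ and condition on all coins except $Z'_s$. Let $\mathbb P_0,\mathbb P_1$ be the laws of the predictions when $Z'_s=0,1$, and let $\Lambda=d\mathbb P_1/d\mathbb P_0$. Given earlier predictions, $\hat z_t$ is Gaussian with variance $\sigma^2$ under both laws. The means differ by $\delta_t=-\eta g_s\langle r_s,r_t\rangle/q$ for $t>s$, and by $\delta_t=0$ otherwise. By (6), $\sum_t\delta_t^2/\sigma^2\le1/\gamma$ on every path.

Successive Gaussian integration shows that $\Lambda^2\exp(-\sum_t\delta_t^2/\sigma^2)$ has mean one under $\mathbb P_0$. Thus $\mathrm E_0(\Lambda-1)^2\le e^{1/\gamma}-1\le2/\gamma$. The posterior probability of $Z'_s=1$, divided by $q$, is $\tilde\pi_s=\Lambda/(1-q+q\Lambda)$, and
$$\mathrm E(\tilde\pi_s-1)^2=\mathrm E_0\frac{(1-q)^2(\Lambda-1)^2}{1-q+q\Lambda}\le\frac2\gamma.$$
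Since $\pi_s=\mathrm E[\tilde\pi_s\mid\mathcal F_{n+1}]$, Jensen's inequality gives the same bound for $\pi_s$. With (7), we obtain
$$\sum_t\mathrm E\|d_t\|^2=\mathrm E\|m_{n+1}\|^2\le2\eta^2L^2n=2U^2.\tag{8}$$

**Step 3: gradient descent absorbs the revealed error.** Define
$$\bar w_t=w_t+(0,m_t),\qquad X_t=\langle\xi_t-m_t,r_t\rangle,\qquad\bar e_t=X_t+\sigma\zeta_t.$$
By (4), $\hat z_t=\langle\bar w_t,\psi_t\rangle+\bar e_t$. Hence $\bar e_t$ is $\mathcal F_{t+1}$-measurable, and $\mathrm E[\bar e_t\mid\mathcal F_t]=0$.

The conditional mean of $X_t$ given $\mathcal F_{t+1}$ is $\langle d_t,r_t\rangle$. Its mean squared error as an estimate of $X_t$ is at most that of $\bar e_t$, which is $\sigma^2$. Therefore $\mathrm EX_t^2\le\mathrm E\|d_t\|^2+\sigma^2$. By (8) and $\sigma\ge U/\sqrt n$,
$$\sum_t\mathrm E\bar e_t^2\le2U^2+2n\sigma^2\le4n\sigma^2.$$

Next, $\bar w_{t+1}=\bar w_t-\eta g_t\psi_t+(0,d_t)$ and $\mathrm E[d_t\mid\mathcal F_t]=0$. Expanding the square gives
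$$2\eta\,\mathrm E[g_t\langle\bar w_t-u,\psi_t\rangle]\le\mathrm E\|\bar w_t-u\|^2-\mathrm E\|\bar w_{t+1}-u\|^2+2\eta^2L^2+2\mathrm E\|d_t\|^2.$$
The right sides sum to at most $8U^2$. Inequality (1) holds with $\bar w_t,\bar e_t$ in place of $w_t,e_t$, and $\mathrm E[h_t\bar e_t]=0$. By Lemma 1, the expected regret of the block is at most $4LU\sqrt n+10n\bar\omega(\sigma)$.

There are at most $2T/n$ blocks, which proves the first claim. For the second, use $\bar\omega(\sigma)=O(\sigma^{1+\nu})$ with $W=\infty$, and take $n=\min\{T,\lfloor B^{(4+4\nu)/(4+3\nu)}\rfloor\}$. □

## 3. Lower Bounds

We now complete the proof of Theorem 1. Flipping all labels reflects the loss. Since $0$ is not a minimizer, we may therefore assume that, for some $a\in(0,V]$ and $c_0>0$, all subgradients of $\ell$ on $(-\infty,2a]$ are at most $-c_0$. Labels are $+1$ unless stated otherwise.

### 3.1. The Budget Term

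We construct a distribution on which every expansion with $B$ support vectors has excess risk $\Omega(\Delta_V(B^{-\alpha}))$. The bound therefore holds even for learners with unlimited memory that know the distribution. All examples share a weak useful direction. A sparse classifier can use that direction only by spreading out its predictions, and we place some margins where this spread is most costly.

**Parameters.** Fix $V<V_1<V_2<U$, and put $U'=\sqrt{U^2-V_2^2}$ and $\theta=c_0a/(4LV_1)\le1/4$. Choose $c_1,c_2>0$ with
$$2c_1\le\min\Big\{3^{1-\alpha},\ 1-\frac{V_1^2}{V_2^2},\ \frac{a^2}{U^2},\ (V_1-V)\,\omega_V(V_1-V)\Big\},\qquad 2Lc_2^2\le\theta,\qquad c_2\le\frac{c_0U'}{4L}.$$
Set $N=2B$, $\rho^2=c_1B^{1-\alpha}$ and $\mu=\rho^2/N$. By continuity, some $\sigma\in(0,V_1-V]$ satisfies $\sigma\omega_V(\sigma)=\mu$. Write $\omega=\omega_V(\sigma)$ and $\epsilon=c_2\omega$. Then
$$2\omega\ge\Delta_V(\mu)\ge\tfrac{c_1}2\Delta_V(B^{-\alpha}),\qquad\frac{\epsilon^2}\mu=\frac{c_2^2\,\omega}\sigma\le2Lc_2^2\le1.\tag{9}$$
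In particular, $\epsilon\le\rho$ and $U'\epsilon\le a$.

**A costly margin.** Choose $|z_0|\le V$ with $D_\sigma(z_0)=\omega$, and let $h=(\ell(z_0+\sigma)-\ell(z_0-\sigma))/(2\sigma)$. The convex function $\ell(x)-hx$ has equal values at $z_0\pm\sigma$, so it has a global minimizer $z$ between them. Thus $|z|\le V_1$ and $h\in\partial\ell(z)$.

Let $G(x)=\ell(x)-\ell(z)-h(x-z)\ge0$. Since $G(z_0\pm\sigma)=G(z_0)+\omega/2$, convexity gives
$$G(x)\ge\frac\omega{2\sigma}\big(|x-z_0|-\sigma\big)_+.\tag{10}$$

Let $a'=a$ if $hz\ge0$ and $a'=-a$ otherwise. Pick $h'\in\partial\ell(a')$ and $h_0\in\partial\ell(0)$. Define a random pair $(m,H)$ that equals

- $(z,h)$ with probability $\theta$;
- $(a',h')$ with probability $\theta|hz|/|h'a'|\le1/4$;
- $(0,h_0)$ with the remaining probability.

Then $H\in\partial\ell(m)$ and $\mathrm E[Hm]=0$.

**The distribution.** Independently of $(m,H)$, draw $i$ uniformly from $[N]$. Use the linear kernel on the unit ball and the example
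$$\mathbf x=\big(m/V_2,\ \epsilon,\ \rho(\mathbf e_i-\mathbf 1/N)\big)\in\mathbb R^{N+2}.$$
Its squared norm is at most $V_1^2/V_2^2+2\rho^2\le1$. These vectors span at most $N+1$ dimensions. For any $T$ of them and $1\le k\le N$,
$$\sum_{j>k}\lambda_j\le T(\epsilon^2+\rho^2)\le T(3B)^{1-\alpha}\le T(k+1)^{1-\alpha}.$$
So every sampled sequence has decay $\alpha$.

**The competitor.** The vector $(V_2,U',0)$ has norm $U$ and predicts $m+U'\epsilon$. Its risk is at most
$$\mathrm E\ell(m)+U'\epsilon\big(\theta L-(1-\theta)c_0\big)\le\mathrm E\ell(m)-c_0U'c_2\omega/2.\tag{11}$$

**Sparse classifiers.** Take any expansion with at most $B$ support vectors. Let $b_i$ be its total weight on examples with index $i$, and let $A=\sum_ib_i$. For some $\beta\in\mathbb R$, its prediction is $\beta m+\tau_i$, where
$$\tau_i=\epsilon^2A+\rho^2b_i-\mu A.$$
Put $s=\mu A$. By (9), the mean of the $\tau_i$ is $\bar\tau=\epsilon^2A=c_2^2\omega s/\sigma$.

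There are $B$ indices with $b_i=0$, and each has $\tau_i=\bar\tau-s$. The other $B$ values therefore average $\bar\tau+s$. It follows that $\frac1N\sum_i|x+\tau_i|\ge|s|$ for every real $x$.

Apply the subgradient inequality at $m$, keeping the remainder $G$ in the first of the three cases. Independence, $\mathrm E[Hm]=0$, (10) and Jensen's inequality give
$$\begin{aligned}\mathrm E\ell(\beta m+\tau_i)-\mathrm E\ell(m)&\ge\bar\tau\,\mathrm EH+\frac\theta N\sum_iG(\beta z+\tau_i)\\&\ge-\frac{Lc_2^2\omega}\sigma|s|+\frac{\theta\omega}{2\sigma}(|s|-\sigma)_+\ \ge\ -Lc_2^2\omega.\end{aligned}$$
Together with (11), this shows that the excess risk is at least $c_0U'c_2\omega/4$.

On $T$ independent examples, $f_t$ is independent of $\mathbf x_t$. By (9), the expected regret is $\Omega(T\Delta_V(B^{-\alpha}))$. Some fixed sequence attains at least this average. □

### 3.2. The $\sqrt T$ Term

For $\alpha=1$, present $T$ orthonormal features. Every learner predicts zero, and the competitor $\min\{a,U/\sqrt T\}\sum_t\phi_t$ gains $\Omega(\sqrt T)$.

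For the hinge loss and any $\alpha$, repeat one unit feature with independent uniform labels. The learner's expected loss is at least $T$. The best competitor has loss at most $T-\min\{1,U\}|\sum_ty_t|$, whose expectation is $T-\Omega(\sqrt T)$. This completes the proof of Theorem 1. □

**Remark.** Two restrictions on the learner restore the rate $T/\sqrt B$ for $\alpha=1$, whatever the smoothness. First, against a deterministic learner one can always present one of $B+1$ orthonormal features outside its support, as in Dekel et al. (2005). The learner predicts zero, while a fixed competitor gains $\Omega(B^{-1/2})$ per round. An adversary that sees the stored examples can do the same to a randomized expansion. Second, suppose $\|f_t\|\le U$, and draw uniformly from $N$ orthonormal features. The learner gains at most $LU\sqrt B/N$ per round over the zero classifier, while a competitor gains at least $c_0\min\{a,U/\sqrt N\}$. Taking $N$ to be a large constant multiple of $B$ gives the claim.

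**Remark.** Zhao et al. (2012, Eq. (13)) also state an $O((1+\|f\|^2)\sqrt T)$ bound for competitors with coefficients $O(1/\sqrt T)$. As stated, it cannot hold for fixed $B$. On uniform draws from $2B$ orthonormal features, the sum of those features has zero hinge loss and, with high probability, a representation with coefficients $O(B/T)$. Yet every learner with budget $B$ loses at least $1/2$ per round in expectation. We have therefore compared with their Eq. (14).

## 4. Conclusions

The regret caused by a support vector budget is determined by the modulus of smoothness of the loss and the decay of the kernel spectrum. Uniform sampling attains the worst-case rate at linear cost, and nonuniform sampling attains the optimal budget term without knowing the spectrum. For losses with a Hölder derivative, a polynomial improvement over BOGD persists against adaptive adversaries.

Our guarantees are in expectation, and our lower bounds concern kernel expansions. We do not claim that the additive $\sqrt T$ is optimal for curved losses when $\alpha>1$. We also do not know whether the adaptive exponent $4/7$ can be improved.
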